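# Exact regional boundary controllability of time fractional diffusion processes with mobile actuators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Riemann–Liouville diffusion of order $\alpha\in(0,1)$ in a smooth bounded domain of $\mathbf R^n$, governed by a negative definite self-adjoint elliptic operator with Neumann conditions. Finitely many pointwise actuators move along continuous paths, and their $L^2$ inputs are switched off before the target times. We show that the trace on a boundary region $\Gamma$ can be prescribed exactly in $H^3(\Gamma)$ at $m$ different times only if the actuators sweep $\Gamma$ $m$ times, in a quantitative sense. Conversely, sweeping a neighbourhood of $\overline\Gamma$ $m$ times suffices, except for finitely many common delays of the target times. Such exceptions do occur. For $\alpha\in(0,1]$, exact controllability in $H^s(\Gamma)$ can be achieved with $\beta$-Hölder paths if and only if $\alpha<1$, $s\ge3$ and $\beta\le1/(n-1)$, and one actuator then suffices. For late target times and boundary paths we also find the asymptotic minimum energy control and, in dimension three, the sharp accuracy at finite speed. An internal version is given at the end.

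## 1. Introduction

Regional analysis asks which actuators can steer a distributed system to a target given on a part of the domain or of its boundary [1, 2]. Ge, Chen and Kou [3] posed this question for time fractional diffusion, with finitely many scalar inputs and a target on $\Gamma\subseteq\partial\Omega$. They defined exact and approximate regional boundary controllability and stated a rank condition for the approximate notion. For the exact notion they gave abstract reformulations, but no actuators that achieve it. On the basis of a simulation, they also suggested that fractional systems can perform better than integer order ones.

Positive results in this area mainly concern approximate controllability [4], or semilinear problems under hypotheses on the linear part [5]. For exact steering there are strong obstructions. Lü and Zuazua [6] proved that a fractional system cannot be brought permanently to rest. Chorfi, Et-tahri and Maniar [7] proved that for the Caputo heat equation even terminal null controllability by bounded controls fails from every fixed non-dense control region.

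The purpose of this paper is to show that exact regional boundary controllability holds when the actuators move, and to characterize the motions that give it. In the setting of Section 2.1 we obtain the following.

- A geometric sweeping condition on $\Gamma$ is necessary for prescribing $m$ traces in $H^3(\Gamma)$ at $m$ times. On a neighbourhood of $\overline\Gamma$ it is sufficient, up to finitely many exceptional delays (Theorem 3.1).
- One actuator with one scalar input suffices when $\alpha<1$, whereas no finite number does when $\alpha=1$. The Sobolev exponent $3$ and the Hölder exponent $1/(n-1)$ of the path are optimal (Theorem 3.2). In the plane the actuator may therefore move at finite speed.
- For one target time, suitable stops remove all exceptions (Theorem 3.3). Without stops, exceptions can occur on the disc (Proposition 3.2).

The mechanism is that a fractional system retains a singularity at every point where a source has acted. It comes from the algebraic decay of the Mittag-Leffler function, whose limited smoothing effect is well known [8]; see also [9].

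Moving controls have been used before for parabolic equations [10], for the structurally damped wave equation [11] and for heat equations with memory [12]. The closest work is that of Wang, Zhang and Zuazua [13] on memory kernels that are analytic up to $t=0$. They isolate a leading term proportional to $A^{-2}$ in the flow, and characterize observability from a measurable space-time set by the time it spends over each point. We borrow the idea of such a decomposition. However, the graph of a path is a null set in space-time, and it may pass over each point only once. Their condition then fails, and so does their unique continuation argument. To our knowledge, neither the exact controllability by scalar inputs nor the characterization for several target times was known for time fractional diffusion.

Section 2 contains the definitions and two lemmas, and Section 3 the characterization of strategic actuators. Section 4 deals with the control energy and Section 5 with internal targets.

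## 2. Regional boundary controllability

### 2.1. Problem statement

Let $\Omega\subset\mathbf R^n$, $n\ge2$, be bounded, open and connected, with $C^\infty$ boundary, and put $d=n-1$. Let
$$Az=\operatorname{div}(a\nabla z)-qz,\qquad D(A)=\{z\in H^2(\Omega):a\nabla z\cdot\nu=0\text{ on }\partial\Omega\}.$$
The coefficients are smooth on $\overline\Omega$, the matrix $a$ is symmetric and positive definite, and $q\ge0$, $q\not\equiv0$. Thus $L=-A$ is self-adjoint with compact resolvent and positive eigenvalues.

Given continuous paths $\sigma_1,\dots,\sigma_p:[0,T]\to\overline\Omega$, consider
$$
{}_0D_t^\alpha z(t)=Az(t)+\sum_{i=1}^p\delta_{\sigma_i(t)}u_i(t),\qquad
\lim_{t\to0^+}{}_0I_t^{1-\alpha}z(t)=z_0\in L^2(\Omega).
\tag{2.1}
$$
Here ${}_0D_t^\alpha$ and ${}_0I_t^{1-\alpha}$ are the Riemann–Liouville derivative and integral. The control $u$ belongs to $L^2(0,T;\mathbf R^p)$ and vanishes for $t>T$. Unless stated otherwise, $0<\alpha<1$. Spaces are complexified when needed.

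Put $\kappa(t,\lambda)=t^{\alpha-1}E_{\alpha,\alpha}(-\lambda t^\alpha)$ and $S(t)=\kappa(t,L)$. The mild solution at a time $b>T$ is
$$
z(b,u)=S(b)z_0+\sum_i\int_0^TS(b-t)\delta_{\sigma_i(t)}u_i(t)\,dt,
\tag{2.2}
$$
understood through eigenfunction expansions.

Let $\gamma$ be the trace operator, and write $\varphi_h(t,\cdot)=S(t)\gamma^*h$. For $h\in C^\infty(\partial\Omega)$ this function is smooth on $\overline\Omega$, by (2.6) and (2.7) below. The trace of the state is defined by transposition: $\gamma z(b,u)=\gamma S(b)z_0+H_bu$, where
$$
\langle H_bu,h\rangle=\sum_i\int_0^Tu_i(t)\,\varphi_h(b-t,\sigma_i(t))\,dt=:(u,H_b^*h).
\tag{2.3}
$$
For $n\le3$ the state $z(b,u)$ is continuous on $\overline\Omega$, and this is its ordinary restriction to $\partial\Omega$.

### 2.2. Definitions and the sweeping condition

Let $\Gamma\subseteq\partial\Omega$ be nonempty and relatively open. We write $p_\Gamma$ for restriction to $\Gamma$ and give $H^s(\Gamma)=p_\Gamma H^s(\partial\Omega)$ the quotient norm. Surface measure is denoted by $|E|$ or $dS$. Target times always satisfy $T<b_1<\dots<b_m$.

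**Definition 2.1.** System (2.1) is *exactly controllable in $H^s(\Gamma)$ at the times $b_1,\dots,b_m$* if for all $f_1,\dots,f_m\in H^s(\Gamma)$ there is one control $u$ with $p_\Gamma H_{b_j}u=f_j$ for every $j$.

By Lemma 2.1 below, $\gamma S(b)z_0\in H^{7/2}(\partial\Omega)$. So for $s=3$ the definition says that every $z_0$ can be steered to $p_\Gamma\gamma z(b_j,u)=f_j$, $j=1,\dots,m$.

**Definition 2.2.** The actuators *sweep* an open set $\Sigma\subseteq\partial\Omega$ *$m$ times* if there is $c>0$ such that
$$
\sum_i\int_{\{t:\,\sigma_i(t)\in E\}}P(t)^2\,dt\ \ge\ c\,\|P\|^2|E|
\tag{2.4}
$$
for all Borel sets $E\subseteq\Sigma$ and all real polynomials $P$ of degree less than $m$. Here $\|P\|$ is the Euclidean norm of the coefficients.

For $m=1$, the time spent in $E$ must be at least $c|E|$. The condition does not involve $A$, $\alpha$ or the target times.

**Proposition 2.1.**

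1. If $n=2$ and the paths are Lipschitz, they sweep $\Sigma$ once if and only if they visit every point of $\Sigma$.
2. If the actuators sweep $\Sigma$ once during each of $m$ disjoint closed time intervals, they sweep it $m$ times.
3. For all $m$ and $T$, some single path of Hölder exponent $1/d$ sweeps $\partial\Omega$ $m$ times.

**Proof.** (1) Under (2.4) the union of the paths is closed and has full measure in $\Sigma$, so it contains $\Sigma$. Conversely, paths of speed at most $V$ that cover $E$ spend at least the time $|E|/V$ in it.

(2) A nonzero $P$ cannot vanish in each of the intervals $I_1,\dots,I_m$. By compactness, $\sum_l\min_{I_l}P^2\ge c\|P\|^2$.

(3) The Peano curve $[0,1]\to[0,1]^d$ preserves measure and has Hölder exponent $1/d$ [14]. Cover $\partial\Omega$ by finitely many smoothly embedded cubes, follow this curve in each, and join the pieces by Lipschitz arcs in $\overline\Omega$. Repeat the tour $m$ times, rescale time and apply (2). ∎

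### 2.3. Two lemmas

The first lemma is the classical Mittag-Leffler expansion, in the form we need.

**Lemma 2.1.** We have $\kappa(t,\lambda)>0$ for $t,\lambda>0$. For $N\ge1$, $\lambda>0$ and $\operatorname{Re}t>0$,
$$
\kappa(t,\lambda)=\sum_{k=1}^{N-1}\frac{c_k}{t^{\alpha k+1}\lambda^{k+1}}+r_N(t,\lambda),\qquad
|r_N(t,\lambda)|\le\frac{C_N}{(\operatorname{Re}t)^{\alpha N+1}\lambda^{N+1}}.
\tag{2.5}
$$
Here $r_N$ is holomorphic in $t$, and $c_k=(-1)^{k+1}\Gamma(\alpha k+1)\sin(\pi\alpha k)/\pi$. In particular $c_1>0$.

**Proof.** The Laplace transform of $\kappa(\cdot,\lambda)$ is $(\zeta^\alpha+\lambda)^{-1}$. Inversion along the negative axis gives
$$\kappa(t,\lambda)=\frac1\pi\int_0^\infty e^{-rt}\operatorname{Im}\frac1{\lambda+r^\alpha e^{-i\pi\alpha}}\,dr,$$
and the imaginary part is positive. Expand the fraction as a geometric sum of $N$ terms, and bound the remainder using $|\lambda+r^\alpha e^{-i\pi\alpha}|\ge\lambda\sin\pi\alpha$. ∎

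For $k\ge0$ put
$$W_k=L^{-k-1}\gamma^*,\qquad \Lambda_k=\gamma W_k,\qquad \Lambda=\Lambda_1.$$
Thus $W_0h$ solves the homogeneous elliptic equation with Neumann datum $h$. We use two standard facts from the calculus of boundary problems [15]. The kernel of $W_k$ is smooth off the diagonal of $\overline\Omega\times\partial\Omega$. The operator $\Lambda_k$ is a symmetric classical pseudodifferential operator of order $-2k-1$ on $\partial\Omega$.

**Lemma 2.2.**

1. $W_k:H^{r-2k-3/2}(\partial\Omega)\to H^r(\Omega)$ is bounded for all $r\ge0$.
2. $\Lambda$ is positive definite and elliptic, and is an isomorphism $H^s(\partial\Omega)\to H^{s+3}(\partial\Omega)$ for all $s$.
3. If $\Sigma\supseteq\overline\Gamma$ is open in $\partial\Omega$, there is a bounded operator $\Theta:H^3(\Gamma)\to L^2(\Sigma)$ with $p_\Gamma\Lambda\Theta=I$. Functions on $\Sigma$ are extended by zero.

**Proof.** (1) For $r\ge2k+2$ this is elliptic regularity. For $r=0$ it is the transpose of the bound for $\gamma L^{-k-1}:L^2(\Omega)\to H^{2k+3/2}(\partial\Omega)$. Interpolation gives the other cases.

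(2) By the trace theorem, $\gamma L^{-1}:L^2(\Omega)\to H^{3/2}(\partial\Omega)$ is onto. Hence
$$\langle\Lambda h,h\rangle=\|W_0h\|_{L^2}^2\ge c\|h\|_{H^{-3/2}}^2.$$
Testing on oscillating functions shows that the principal symbol is positive. So $\Lambda$ is elliptic, symmetric and injective, and therefore invertible.

(3) Take $\chi\in C_c^\infty(\Sigma)$ equal to $1$ near $\overline\Gamma$, and let $\mathcal E:H^3(\Gamma)\to H^3(\partial\Omega)$ be the extension of least norm. Since $p_\Gamma\Lambda(1-\chi)$ is smoothing, $p_\Gamma\Lambda\chi\Lambda^{-1}\mathcal E$ is the identity plus a compact operator. Hence $p_\Gamma\Lambda L^2(\Sigma)$ is closed in $H^3(\Gamma)$.

A functional annihilating this space is a distribution $h$ supported in $\overline\Gamma$ with $\Lambda h=0$ on $\Sigma$. By ellipticity $h$ is smooth. Then $\langle\Lambda h,h\rangle=0$, so $h=0$. Thus $p_\Gamma\Lambda:L^2(\Sigma)\to H^3(\Gamma)$ is onto and has a bounded right inverse. ∎

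The two lemmas give
$$
\varphi_h(t)=\sum_{k=1}^{N-1}c_kt^{-\alpha k-1}W_kh+r_N(t,L)\gamma^*h.
\tag{2.6}
$$
Since $D(L^j)\subset H^{2j}(\Omega)$, for any $r,s\ge0$ and all sufficiently large $N$ we have
$$
\|r_N(t,L)\gamma^*h\|_{H^r(\Omega)}\le C(\operatorname{Re}t)^{-\alpha N-1}\|h\|_{H^{-s}}.
\tag{2.7}
$$
In particular, for $r\ge0$ and $t\ge t_0>0$,
$$
\varphi_h(t)=c_1t^{-\alpha-1}W_1h+Q(t)h,\qquad
\|Q(t)h\|_{H^r(\Omega)}\le Ct^{-2\alpha-1}\|h\|_{H^{r-11/2}}.
\tag{2.8}
$$

## 3. Regional strategic actuators

### 3.1. The characterization

**Theorem 3.1.** Let $0<\alpha<1$ and $T<b_1<\dots<b_m$.

**(a)** If (2.1) is exactly controllable in $H^s(\Gamma)$ at these times for some $s\le3$, then $s=3$ and the actuators sweep $\Gamma$ $m$ times.

**(b)** Suppose that the actuators sweep an open set $\Sigma\supseteq\overline\Gamma$ $m$ times. Then the reachable elements of $H^3(\Gamma)^m$ form a closed subspace of finite codimension. For every $\tau\ge0$ outside a finite set, (2.1) is exactly controllable in $H^3(\Gamma)$ at the times $b_1+\tau,\dots,b_m+\tau$.

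In particular, the system is exactly controllable in $H^3(\partial\Omega)$ at some $m$ times if and only if the actuators sweep $\partial\Omega$ $m$ times.

In the proof we write, for a unit vector $\omega\in\mathbf R^m$,
$$w_\omega(t)=\sum_{j=1}^m\omega_j(b_j-t)^{-\alpha-1}.$$

**Proof of (a).** *Step 1: an observability inequality.* By the closed graph theorem, the control of least norm depends boundedly on the targets. Pair the $j$th target with $\omega_jh$, where $h\in C_c^\infty(\Gamma)$, and use (2.3) and (2.8). This gives
$$
\|h\|_{H^{-s}}^2\le C\sum_i\int_0^T\Big(w_\omega(t)^2|W_1h(\sigma_i(t))|^2+\sum_j|Q(b_j-t)h(\sigma_i(t))|^2\Big)dt,
\tag{3.1}
$$
with $C$ independent of $h$ and $\omega$.

*Step 2: averaging over high frequencies.* Fix a finite atlas of $\partial\Omega$ by coordinate cubes of side $1$, each relatively compact in a larger chart. Let $\chi\in C_c^\infty(\Gamma)$ be real, nonzero and supported in one cube. Put
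$$h_\eta(y)=\chi(y)e^{i\eta\cdot y},\qquad \eta\in\mathbf Z^d,\quad R\le|\eta|\le2R.$$
Every combination $h=\sum_\eta x_\eta h_\eta$ with $\sum|x_\eta|^2=1$ satisfies $\|h\|_{H^r}\le C_{\chi,r}R^r$ for all real $r$.

Suppose that an operator $B$ is bounded from $H^{r-\ell-1/2}(\partial\Omega)$ to $H^r(\Omega)$ for $r=0$ and $r=n$. The inequality $\|v\|_\infty^2\le C\|v\|_{L^2}\|v\|_{H^n}$ gives $|Bh(x)|^2\le C_\chi R^{d-2\ell}$ for all such $h$. Taking the supremum over the coefficients bounds $\sum_\eta|Bh_\eta(x)|^2$ by the same quantity. Hence the average over $\eta$ satisfies
$$
\operatorname{avg}_\eta|Bh_\eta(x)|^2\le C_\chi R^{-2\ell},\qquad x\in\overline\Omega.
\tag{3.2}
$$
This applies to $W_1$ with $\ell=3$, and to $Q(b_j-t)$ with $\ell=5$, uniformly in $t$.

The functions $F_R=R^6\operatorname{avg}_\eta|W_1h_\eta|^2$ are therefore uniformly bounded on $\overline\Omega$. In $\Omega$, the function $W_1h_\eta$ solves a homogeneous elliptic equation of order four. Interior estimates give
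$$|W_1h_\eta(x)|\le C_x\|W_1h_\eta\|_{L^2}=O(R^{-7/2}),$$
so $F_R(x)\to0$ for $x\in\Omega$.

On $\partial\Omega$, a classical pseudodifferential operator acts on $h_\eta$, to leading order, as multiplication by its principal symbol. Hence
$$\limsup_{R\to\infty}F_R\le C_0\chi^2\ \text{ on }\partial\Omega,\qquad
\|h_\eta\|_{H^{-s}}^2\ge c_0R^{-2s}\Big(\int\chi^2dS-o(1)\Big),$$
with $c_0,C_0>0$ independent of $\chi$.

Now average (3.1) over $\eta$ and multiply by $R^6$. The right side stays bounded, so $s=3$. Fatou's lemma for uniformly bounded functions then gives
$$\int\chi^2dS\le C\sum_i\int_{\{\sigma_i\in\partial\Omega\}}w_\omega(t)^2\chi(\sigma_i(t))^2dt,$$
with $C$ independent of $\chi$ and $\omega$. By regularity of finite Borel measures,
$$
|E|\le C\sum_i\int_{\{\sigma_i\in E\}}w_\omega(t)^2dt\qquad\text{for all Borel }E\subseteq\Gamma.
\tag{3.3}
$$

*Step 3: passing to polynomials.* Let $\|P\|=1$. For each complex root $\zeta_l$ of $P$, let $t_l$ be the nearest point of $[0,T]$. Then $|t-\zeta_l|\ge c(1+|\zeta_l|)|t-t_l|$ on $[0,T]$. Adding points $t_l=0$ if the degree is less than $m-1$, we obtain
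$$|P(t)|\ge c\prod_{l=1}^{m-1}|t-t_l|,\qquad t\in[0,T].$$
Choose a unit vector $\omega$ such that $w_\omega$ vanishes at $t_1,\dots,t_{m-1}$, with multiplicities. This imposes only $m-1$ linear conditions. The interpolation remainder formula gives $|w_\omega|\le C\prod_l|t-t_l|\le C|P|$, with constants independent of $P$. So (3.3) implies (2.4). ∎

**Proof of (b).** *Step 1: construction of the controls.* Let $\mu$ be the sum of the images of $dt$ under the maps $t\mapsto(t,\sigma_i(t))$. Remove from $\Sigma$ a Borel set of surface measure zero that carries the singular part of the spatial marginal of $\mu$. Over the remaining set $\Sigma'$ we can disintegrate
$$d\mu=d\mu_y(t)\,dS(y),$$
with finite measures $\mu_y$ on $[0,T]$. Put
$$\mathbf e(t)=(1,t,\dots,t^{m-1})^\top,\qquad M(y)=\int\mathbf e\,\mathbf e^\top d\mu_y.$$
By (2.4), after removing another null set, $M(y)\ge cI$ on $\Sigma'$.

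For $v\in L^2(\Sigma)^m$ define a control by
$$
(Uv)_i(t)=\mathbf e(t)^\top M(\sigma_i(t))^{-1}v(\sigma_i(t))\quad\text{if }\sigma_i(t)\in\Sigma',
$$
and $(Uv)_i(t)=0$ otherwise. Then $\|Uv\|^2=\int v^\top M^{-1}v\,dS\le c^{-1}\|v\|^2$. For continuous functions $\psi$ and $g$,
$$
\sum_i\int_0^T\psi(t)g(\sigma_i(t))(Uv)_i(t)\,dt=\int_\Sigma g(y)\,(\Pi_y\psi)\cdot v(y)\,dS(y),
\tag{3.4}
$$
where $\Pi_y\psi=M(y)^{-1}\int\mathbf e\,\psi\,d\mu_y$.

*Step 2: bounds that are uniform in $y$.* The masses of the $\mu_y$ need not be bounded, so we estimate $\Pi_y$ by interpolation. For real $\psi$, the vector $\Pi_y\psi$ lists the coefficients of the best approximation $P$ to $\psi$ in $L^2(\mu_y)$ of degree less than $m$.

We claim that $\psi-P$ has at least $m$ distinct zeros in $[0,T]$. Otherwise some polynomial $\widetilde P$ of degree less than $m$ satisfies $(\psi-P)\widetilde P>0$ away from these zeros. Orthogonality would force $\mu_y$ to be carried by at most $m-1$ points, contradicting $M(y)\ge cI$.

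Thus $P$ interpolates $\psi$ at $m$ points. For smooth $\psi$, Newton's formula gives points $t_l^*\in[0,T]$ with
$$
(\Pi_y\psi)_l=\frac{\psi^{(l)}(t_l^*)}{l!}+O\Big(\sum_{l<l'<m}\|\psi^{(l')}\|_\infty\Big),\qquad 0\le l<m.
\tag{3.5}
$$
The constant depends only on $m$ and $T$. In particular $|\Pi_y\psi|\le C\|\psi\|_{C^{m-1}}$, also for complex $\psi$.

Let $B_k(\tau,y)$ be the $m\times m$ matrix whose $j$th row is $\Pi_y[(b_j+\tau-\cdot)^{-\alpha k-1}]$. It is a holomorphic function of $\tau$ on $\operatorname{Re}\tau>T-b_1$, with values in the bounded matrix functions on $\Sigma'$.

For real $\tau$, the inverse of $B_1(\tau,\cdot)$ exists and is bounded. To see this, absorb $\tau$ into the $b_j$. If the assertion failed, there would be unit vectors $\omega_\nu\to\omega$ and points $y_\nu$ with $\Pi_{y_\nu}w_{\omega_\nu}\to0$. By the interpolation property and Rolle's theorem, $w_\omega$ would have $m$ zeros in $[0,T]$, counted with multiplicity. However,
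$$w_\omega(t)=\frac1{\Gamma(\alpha+1)}\int_0^\infty e^{rt}r^\alpha\sum_j\omega_je^{-b_jr}\,dr,$$
and the exponential sum changes sign at most $m-1$ times. By Laguerre's rule [16, Part V], the number of real zeros of a Laplace transform, with multiplicity, is at most the number of sign changes of its density. This is a contradiction.

*Step 3: a Fredholm family.* Fix $N$ large, with $\alpha N\ge2m$. From (2.3), (2.6) and (3.4),
$$
\big(H_{b_j+\tau}Uv\big)_{j=1}^m=\sum_{k=1}^{N-1}c_k\Lambda_k\big(B_k(\tau)v\big)+\mathcal R(\tau)v.
\tag{3.6}
$$
By (2.7) and duality, $\mathcal R(\tau):L^2(\Sigma)^m\to H^5(\partial\Omega)^m$ is holomorphic, with norm $O(\tau^{-\alpha N-1})$ as $\tau\to+\infty$.

For $g\in H^3(\Gamma)^m$ choose $v=c_1^{-1}B_1(\tau)^{-1}\Theta g$. The restriction of (3.6) to $\Gamma$ is then $g+K(\tau)g$. The operator $K(\tau)$ maps boundedly into $H^5(\Gamma)^m$, so it is compact on $H^3(\Gamma)^m$. It is holomorphic on a connected complex neighbourhood of $(T-b_1,\infty)$.

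The reachable subspace contains the range of $I+K(0)$. It is therefore closed and of finite codimension.

*Step 4: invertibility for large $\tau$.* The matrix $B_1(\tau)$ degenerates as $\tau\to\infty$, so we rescale it. Let $X=X(\tau)$ be the invertible matrix that sends $(x_1,\dots,x_m)$ to
$$\big((-1)^jj!\,\tau^{\alpha+1+j}\,x[b_1,\dots,b_{j+1}]\big)_{0\le j<m},$$
where the brackets denote divided differences of the data $b_j\mapsto x_j$. Let $Y=\operatorname{diag}(1,\tau,\dots,\tau^{m-1})$.

By the mean value theorem for divided differences, row $j$ of $XB_k$ is $\Pi_y\psi$ for a function $\psi$ with
$$\psi^{(l)}(t)=(\alpha k+1)_{j+l}\;\tau^{-\alpha(k-1)-l}\big(1+O(\tau^{-1})\big),\qquad t\in[0,T].$$
Here $(\cdot)_l$ is the Pochhammer symbol. By (3.5), uniformly in $y$,
$$XB_kY=\tau^{-\alpha(k-1)}\big(G_k+O(\tau^{-1})\big),\qquad G_k=\Big(\frac{(\alpha k+1)_{j+l}}{l!}\Big)_{0\le j,l<m}.$$
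The numbers $(\alpha+1)_{j+l}$ form the moment matrix of the positive measure $r^\alpha e^{-r}dr/\Gamma(\alpha+1)$. So $G_1$ is invertible.

The constant matrix $X$ commutes with $\Theta$, $\Lambda_k$ and $p_\Gamma$. Therefore
$$XK(\tau)X^{-1}=c_1^{-1}p_\Gamma\Big(\sum_{k=2}^{N-1}c_k\Lambda_k\,XB_kY+X\mathcal R(\tau)Y\Big)(XB_1Y)^{-1}\Theta.$$
Its norm is $O(\tau^{-\alpha})+O(\tau^{2m-2+\alpha-\alpha N})$, which tends to zero. So $I+K(\tau)$ is invertible for all large $\tau$.

By the analytic Fredholm theorem [17, Theorem VI.14], the points where $I+K(\tau)$ is not invertible have no accumulation point in its domain. Only finitely many of them can therefore lie in $[0,\infty)$. ∎

### 3.2. Existence of exactly strategic actuators

**Theorem 3.2.** Let $\alpha,\beta\in(0,1]$ and $s\in\mathbf R$, and fix $\Gamma$ and $T<b_1<\dots<b_m$. There exist finitely many $\beta$-Hölder paths for which (2.1) is exactly controllable in $H^s(\Gamma)$ at these times if and only if
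$$\alpha<1,\qquad s\ge3,\qquad \beta\le\frac1{n-1}.$$
In that case one actuator suffices.

**Proof.** Assume the three conditions. Take a $1/d$-Hölder path that sweeps $\partial\Omega$ $m$ times during $[0,T/2]$. Start it at a time $\varepsilon\in[0,T/2]$, keeping the actuator at rest before and afterwards. This replaces the target times by $(b_j-T/2)+(T/2-\varepsilon)$. By Theorem 3.1(b), all but finitely many $\varepsilon$ give exact controllability in $H^3(\partial\Omega)$, and hence in $H^s(\Gamma)$.

Conversely, if $\alpha=1$ then $S(t)=e^{-tL}$, and every reachable trace is smooth. If $\alpha<1$, then $s\ge3$ by Theorem 3.1(a).

Finally, suppose that $\alpha<1$ and $\beta>1/d$. The union of the paths is compact and has Hausdorff dimension at most $1/\beta<d$. So it misses the closure of some nonempty open set $\Gamma_0\subset\Gamma$. By (2.6), (2.7) and the off-diagonal smoothness of the $W_k$,
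$$|\langle H_bu,h\rangle|\le C_r\|u\|\,\|h\|_{H^{-r}}\qquad\text{for all }r\ge0,\ h\in C_c^\infty(\Gamma_0).$$
Every reachable trace is therefore smooth on $\Gamma_0$, which excludes exact controllability. ∎

**Remark 3.1.** The failure for $\alpha=1$ is not caused by switching off the control. Even at $b=T$, the solution of the heat equation is smooth away from the points $\sigma_i(T)$.

### 3.3. Removing the exceptional times

Call $x$ a *stop* if some $\sigma_i$ equals $x$ on a time interval of positive length.

**Theorem 3.3.** Suppose that the actuators sweep a neighbourhood of $\overline\Gamma$ once. Suppose also that every eigenfunction of $A$ that vanishes at all stops vanishes on $\Gamma$. Then (2.1) is exactly controllable in $H^3(\Gamma)$ at each single time $b>T$, for every $\alpha\in(0,1)$.

**Proof.** The reachable subspace of $H^3(\Gamma)$ is closed by Theorem 3.1(b). Let $h\in H^{-3}(\partial\Omega)$ represent a functional on $H^3(\Gamma)$ that annihilates it. Let $\xi_\lambda$ be the component of $\gamma^*h$ in the eigenspace of $L$ with eigenvalue $\lambda$.

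Fix a stop $x$, with time interval $I$, and take $N$ large. Use only this actuator, with a control $u$ supported in $I$ and orthogonal to $(b-t)^{-\alpha k-1}$ for $1\le k<N$. By (2.6) and (2.7), $H_bu\in H^3(\partial\Omega)$ and
$$0=\langle H_bu,h\rangle=\int_Iu(t)\psi(b-t)\,dt,\qquad \psi(t)=\sum_\lambda r_N(t,\lambda)\xi_\lambda(x).$$
For $N$ large we have $\sum_\lambda\lambda^{-N-1}|\xi_\lambda(x)|<\infty$.

It follows that $\psi$ is a linear combination of the functions $t^{-\alpha k-1}$, $k<N$, on an interval. By analyticity this holds for all $t>0$. Comparing expansions as $t\to\infty$ by (2.5), we find
$$c_k\sum_\lambda\lambda^{-k-1}\xi_\lambda(x)=0\qquad\text{for all }k\ge N.$$
Infinitely many $c_k$ are nonzero. The smallest $\lambda$ with $\xi_\lambda(x)\ne0$ would dominate the sum as $k\to\infty$. So $\xi_\lambda(x)=0$ for every $\lambda$.

By hypothesis, each $\xi_\lambda$ vanishes on $\Gamma$. Hence $\|\xi_\lambda\|^2=\langle h,\gamma\xi_\lambda\rangle=0$. Thus $h$ annihilates $\gamma D(L^2)=H^{7/2}(\partial\Omega)$, and $h=0$. ∎

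**Remark 3.2.** The hypothesis on eigenfunctions holds if the stops, viewed as fixed pointwise actuators, satisfy the rank condition of [3]. It also holds if the stops are dense in $\Gamma$. Insert pauses of summable lengths at all rational parameters of the path in Proposition 2.1(3), and rescale time. This preserves the Hölder exponent and the sweeping. The resulting single path works for all $A$, all $\alpha\in(0,1)$ and all $b>T$.

### 3.4. Two examples

Let $\Omega$ be the unit disc, $A=\Delta-1$, $\Gamma=\partial\Omega$ and $p=m=1$. For $h=\sum_kh_ke^{ik\theta}$, separation of variables gives
$$\varphi_h(t,e^{i\theta})=\sum_kh_k\,m_k(t)e^{ik\theta},\qquad m_k(t)=\sum_{l\ge1}d_{kl}\,\kappa(t,\lambda_{kl}).$$
Here $\lambda_{k1}<\lambda_{k2}<\cdots$ are the eigenvalues of $L$ with angular index $k$, and $d_{kl}>0$. The sums $\sum_ld_{kl}/\lambda_{kl}$ are the eigenvalues of $\Lambda_0$, so they are bounded in $k$.

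**Proposition 3.1.** Let $\sigma(t)=e^{iVt}$ with $V>0$. If $VT>2\pi$, the system is exactly controllable in $H^3(\partial\Omega)$ at every $b>T$, for every $\alpha\in(0,1)$. If $VT<2\pi$, it never is.

**Proof.** The second claim follows from Theorem 3.1(a). For the first, let $\widetilde H_b$ be the restriction of $H_b$ to controls supported in $(0,2\pi/V)$. For one turn the operator $U$ is bijective. So by (3.6), $\widetilde H_b:L^2\to H^3$ is Fredholm and holomorphic in $b$.

Let $h\in H^{-3}$ annihilate the reachable subspace, and put $h^\varepsilon=h(\cdot+V\varepsilon)$. Delaying the controls by a small $\varepsilon\ge0$ shows that $\widetilde H_{b-\varepsilon}^*h^\varepsilon=0$. For $k_0$ large, the map
$$g\mapsto\big(\widetilde H_{b-\varepsilon}^*g,\ (g_k)_{|k|\le k_0}\big)$$
is injective with closed range at $\varepsilon=0$. It therefore has a left inverse that is holomorphic near $\varepsilon=0$.

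Applying this inverse to $(0,(h_ke^{ikV\varepsilon})_{|k|\le k_0})$ extends $h^\varepsilon$ holomorphically to complex $\varepsilon$ near $0$, with values in $H^{-3}$. The Fourier coefficients of the extension are $h_ke^{ikV\varepsilon}$. So $h_k$ decays exponentially.

By (2.5), $|m_k(t)|\le C(\operatorname{Re}t)^{-\alpha-1}$ uniformly in $k$. Hence $\varphi_h(b-t,e^{iVt})$ is analytic on $(-\infty,b)$. It vanishes on an interval, so it vanishes identically. Replace $t$ by $t-2\pi j/V$, multiply by $j^{\alpha+1}$ and let $j\to\infty$. By (2.8), $\Lambda h=0$, so $h=0$. ∎

**Proposition 3.2.** There are $b>T$ with the following property. For every $\alpha<1$ close enough to $1$, some smooth path sweeps the circle, but the traces $H_bu$ are not even dense in $L^2(\partial\Omega)$.

**Proof.** We construct $h\ne0$ such that a zero of $\varphi_h$ travels around the circle, and let the actuator follow that zero.

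Put $\theta_k=\sum_{j\le k}1/j$ and choose $k_0$ with $\theta_{k_0}-\theta_1>2\pi+1$. Choose $1=s_{k_0}<\dots<s_1=2$. Since $\lambda_{k1}$ increases strictly with $k\ge1$, there are lines $s\mapsto\beta_k-\lambda_{k1}s$ such that lines $k$ and $k+1$ cross at the midpoint of $[s_{k+1},s_k]$. On that interval only these two lines can be maximal, and at $s_k$ only line $k$ is maximal. Take
$$h=\sum_{k=1}^{k_0}d_{k1}^{-1}e^{R\beta_k}\sin k(\theta-\theta_k).$$
Then $\varphi_h(Rs,e^{i\theta})$ is a positive multiple of $\sum_kp_k(s)\sin k(\theta-\theta_k)$, where $p_k>0$ and $\sum p_k=1$.

For $\alpha=1$ we have $m_k(t)\sim d_{k1}e^{-\lambda_{k1}t}$ as $t\to\infty$. So, for $R$ large, $p_k+p_{k+1}$ is as close to $1$ as we wish on $[s_{k+1},s_k]$, and so is $p_k(s_k)$. For fixed $R$ this persists for $\alpha$ near $1$, by dominated convergence. Indeed, the subordination formula $E_{\alpha,\alpha}(-x)=\alpha\int_0^\infty r\phi_\alpha(r)e^{-xr}dr$, with $\phi_\alpha$ a probability density [3], gives $\kappa(t,\lambda)\le1/(\lambda t)$.

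Let $\varepsilon=1/(4k_0)$ and $I_k=[\theta_k-\varepsilon,\theta_{k+1}+\varepsilon]$. On $I_k$ the sines of index $k$ and $k+1$ have arguments at most $5/4<\pi/2$ in absolute value. Both have positive derivative, are negative at the left end and are positive at the right end.

Hence, for $s\in[s_{k+1},s_k]$, the function $\varphi_h(Rs,e^{i\theta})$ has exactly one zero $\theta(s)$ in $I_k$, and it is simple. At $s=s_k$ this zero lies within $\varepsilon$ of $\theta_k$. The pieces therefore form a smooth function on $[1,2]$ whose range has length greater than $2\pi$.

Take $b=2R$, $T=R$ and $\sigma(t)=e^{i\theta(2-t/R)}$. This path sweeps the circle, and (2.3) gives $\langle H_bu,h\rangle=0$ for every $u$. ∎

## 4. Regional boundary controllability with minimum energy

In this section $m=1$, $z_0=0$, $\Gamma=\partial\Omega$, and the paths lie in $\partial\Omega$. The energy is $J(u)=\int_0^T|u|^2dt$.

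**Theorem 4.1.** Suppose that the total time spent in each Borel set $E\subseteq\partial\Omega$ is $\int_E\rho\,dS$, with $\rho$ and $1/\rho$ bounded. Let $f\in H^3(\partial\Omega)$. For all large $b$ there is a unique control $u^*$ of minimum energy with $H_bu^*=f$. As $b\to\infty$,
$$\frac{c_1u_i^*}{b^{\alpha+1}}\to\frac{\Lambda^{-1}f}{\rho}\circ\sigma_i\quad\text{in }L^2(0,T),\qquad
\frac{c_1^2J(u^*)}{b^{2\alpha+2}}\to\int_{\partial\Omega}\frac{|\Lambda^{-1}f|^2}{\rho}\,dS.$$

**Proof.** Let $\mathcal Pu$ be the density of the sum of the images of $u_i\,dt$ under $\sigma_i$. Then $\mathcal P$ is bounded into $L^2(\partial\Omega)$, its adjoint is $v\mapsto(v\circ\sigma_i)_i$, and $\mathcal P\mathcal P^*$ is multiplication by $\rho$. By (2.6) and (2.7),
$$\mathcal P_b:=c_1^{-1}b^{\alpha+1}\Lambda^{-1}H_b=\mathcal P+O(b^{-\alpha})$$
in operator norm. For large $b$ the minimizer is thus
$$u^*=c_1^{-1}b^{\alpha+1}\mathcal P_b^*(\mathcal P_b\mathcal P_b^*)^{-1}\Lambda^{-1}f,$$
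and both limits follow. ∎

For $n=3$, Theorem 3.2 excludes exact controllability at finite speed. The next result measures the loss in the norm $H^{1/2}$ used in [3]. For one actuator, put
$$\operatorname{err}(V)=\inf_\sigma\ \sup_{\|f\|_{H^3}\le1}\ \inf_{J(u)\le J_0}\|H_bu-f\|_{H^{1/2}(\partial\Omega)},$$
where $\sigma$ ranges over the paths $[0,T]\to\partial\Omega$ of speed at most $V$.

**Theorem 4.2.** Let $n=3$, let $\partial\Omega$ be connected and let $0<\alpha<1$. Fix $b$ large enough, and then $J_0$ large enough. There are $c,C>0$ such that, for all large $V$,
$$cV^{-5/2}\le\operatorname{err}(V)\le CV^{-5/2}.$$

**Proof.** Write $g=\Lambda h$. Since $H^2(\Omega)\subset C(\overline\Omega)$, (2.8) gives
$$
|t^{\alpha+1}\varphi_h(t,y)-c_1g(y)|\le Ct^{-\alpha}\|g\|_{H^{-1/2}},\qquad t\ge1,\ y\in\partial\Omega.
\tag{4.1}
$$
In particular $H_b$ is bounded into $H^{1/2}(\partial\Omega)$.

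*Upper bound.* Take a maximal $\delta$-separated set $y_1,\dots,y_\ell$ in $\partial\Omega$, so that $\ell\asymp\delta^{-2}$. A spanning tree joining neighbouring points gives a tour of length $O(\delta^{-1})$. Spend the time $T/2$ travelling and the time $T/(2\ell)$ at each $y_j$. The speed is at most $V$ if $\delta=C/V$.

Sobolev's inequality on the discs $B(y_j,\delta)$ gives
$$\|g\|_{L^2}\le C\Big(\ell^{-1}\sum_j|g(y_j)|^2\Big)^{1/2}+C\delta\|g\|_{H^1}+C\delta^2\|g\|_{H^2}.$$
By interpolation, the last two terms are at most $\frac12\|g\|_{L^2}+C\delta^{5/2}\|g\|_{H^{5/2}}$. By (4.1), the first term is at most
$$Cb^{\alpha+1}\|H_b^*h\|+C(b-T)^{-\alpha}\|g\|_{L^2}.$$
For $b$ large, independently of $\delta$, we can absorb the terms in $\|g\|_{L^2}$. For $J_0$ large this yields
$$\|h\|_{H^{-3}}\le J_0^{1/2}\|H_b^*h\|+C\delta^{5/2}\|h\|_{H^{-1/2}}.$$
The right side is the support function of the set
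$$\{H_bu+v:\ J(u)\le J_0,\ \|v\|_{H^{1/2}}\le C\delta^{5/2}\},$$
which is convex and weakly compact in $H^{1/2}$. By the Hahn–Banach theorem, this set contains the unit ball of $H^3$.

*Lower bound.* The $\delta$-neighbourhood of a path of speed at most $V$ has area $O(VT\delta+\delta^2)$. So the path misses a disc of radius $\delta=c/V$. Choose a smooth bump $g$ in this disc with
$$\|g\|_{L^2}=1,\qquad \|g\|_{H^{5/2}}\le C\delta^{-5/2},\qquad \|g\|_{H^{-1/2}}\le C\|g\|_{L^{4/3}}\le C\delta^{1/2}.$$
Put $h=\Lambda^{-1}g$. By (4.1), $\|H_b^*h\|\le C\delta^{1/2}$. Choose $f$ in the unit ball of $H^3$ with $\langle f,h\rangle=\|h\|_{H^{-3}}\ge c$. For $J(u)\le J_0$,
$$c-C(J_0\delta)^{1/2}\le\langle f-H_bu,h\rangle\le C\delta^{-5/2}\|f-H_bu\|_{H^{1/2}}.$$
This gives the lower bound for large $V$. ∎

For $\alpha=1$, $\operatorname{err}(V)$ does not tend to zero. Indeed, all traces reached with energy at most $J_0$ lie in one bounded subset of $H^4(\partial\Omega)$, whatever the path.

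## 5. The connection between internal and boundary controllability

The same method controls the whole state. Here $n\ge1$, and sweeping $\Omega$ means (2.4) for Borel sets $E\subseteq\Omega$, with Lebesgue measure.

**Theorem 5.1.** Let $0<\alpha<1$ and $T<b_1<\dots<b_m$.

**(a)** If every element of $D(A^2)^m$ equals $(z(b_j,u))_j$ for $z_0=0$ and some $u$, then the actuators sweep $\Omega$ $m$ times. For $m=1$, the hypothesis is equivalent to steering every $z_0\in L^2(\Omega)$ to $z(b_1,u)=0$.

**(b)** Suppose that the actuators sweep $\Omega$ $m$ times, and let $\tau\ge0$ lie outside a certain finite set. Then for all $z_0\in L^2(\Omega)$ and $f_1,\dots,f_m\in D(A^2)$, some control gives $z(b_j+\tau,u)=f_j$ for every $j$.

**Proof.** By Lemma 2.1, $\lambda^2\kappa(b,\lambda)$ is positive and has a positive limit as $\lambda\to\infty$. So $S(b)$ is an isomorphism of $L^2(\Omega)$ onto $D(L^2)$. This proves the equivalence in (a) and reduces (b) to $z_0=0$.

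(a) As in (3.1), the closed graph theorem gives
$$\|g\|_{L^2}^2\le C\sum_i\int_0^T\Big|\sum_j\omega_j\big(S(b_j-t)L^2g\big)(\sigma_i(t))\Big|^2dt,\qquad g\in C_c^\infty(\Omega).$$
Take $g=\chi e^{i\eta\cdot x}$ and let $|\eta|\to\infty$. Then $g\to0$ weakly in $L^r$ for $n<r<\infty$. Since $L^{-1}:L^r\to C(\overline\Omega)$ is compact, $L^{-k}g\to0$ uniformly for each $k\ge1$. By (2.5) with $N$ large,
$$S(b_j-t)L^2g-c_1(b_j-t)^{-\alpha-1}g\to0$$
uniformly on $[0,T]\times\overline\Omega$. Hence $\int\chi^2dx\le C\sum_i\int w_\omega^2\,\chi(\sigma_i)^2dt$. This gives (3.3) in $\Omega$, and Step 3 of the proof of Theorem 3.1(a) applies.

(b) In the proof of Theorem 3.1(b), disintegrate $\mu$ over $\Omega$ with respect to $dx$. Steps 1 and 2 are unchanged. Identity (3.6) now holds for the states, with $L^{-k-1}$ in place of $\Lambda_k$ and with a remainder in $D(L^3)^m$. Steps 3 and 4 apply with $\Theta=L^2$ and the compact embedding $D(L^3)\subset D(L^2)$. ∎

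The set $\overline\Omega$ is covered by finitely many bi-Lipschitz images of a cube. As in Proposition 2.1, one path of Hölder exponent $1/n$ therefore sweeps $\Omega$ any prescribed number of times. On an interval, one point source crossing at constant speed gives terminal null controllability at all large times.

Deriving boundary controllability from Theorem 5.1, as in the transfer argument of [3], gives only targets in $H^{7/2}(\partial\Omega)$ and requires a path that fills $\Omega$. Theorem 3.1 gains half a derivative and needs only a neighbourhood of $\overline\Gamma$ in the boundary to be swept.

## 6. Conclusions

For $0<\alpha<1$, a moving pointwise actuator can prescribe a boundary profile exactly, and $m$ sweeps allow $m$ profiles to be prescribed at later times, apart from finitely many exceptional delays. The heat equation has no such property. This gives a precise sense to the advantage of fractional order suggested in [3].

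Three questions are not settled here. The first is what happens at the edge of $\Gamma$ when $\Gamma$, but no neighbourhood of its closure, is swept. The second is the exact necessary condition when the inputs stay active up to the target time. The third is whether exceptional times exist for every $\alpha\in(0,1)$.
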